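# SHARP TAIL CONDITIONS FOR THE BAHADUR REPRESENTATION OF LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider a linear process $X_t=\sum_{i\ge0}a_i\varepsilon_{t-i}$ whose innovations have a bounded density with a bounded derivative. We show that, where the marginal density is positive, the Bahadur remainder obeys the pointwise and uniform bounds of the i.i.d. case as soon as $\sum_i\min(1,|a_i\varepsilon_0|)$ is square integrable. If the coefficients are eventually of one sign, this condition is also necessary for the pointwise bound at any one such quantile, and for root-$n$ consistency. For long-range dependent processes with finite variance and regularly varying coefficients, we determine how many moments are needed for the exponent in Wu's second-order representation. The answer is at most $50/21$, in place of $4$, and we find the exact exponent when fewer moments exist.

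**1. Introduction.** Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. with distribution function $F_\varepsilon$ and density $f_\varepsilon$, and let $a_0=1,a_1,a_2,\ldots$ be real numbers for which

$$X_t=\sum_{i=0}^\infty a_i\varepsilon_{t-i}\tag{1}$$

converges almost surely. Our standing assumption is that, for some constant $c_0\ge1$,

$$\sup_x f_\varepsilon(x)\le c_0,\qquad \sup_x|f_\varepsilon'(x)|\le c_0 .\tag{2}$$

Write $F$, $f$ and $\xi_p$ for the distribution function, density and $p$th quantile of $X_0$. Then $f$ is bounded by $c_0$ and is $c_0$-Lipschitz. A level $p\in(0,1)$ is called *regular* if $f(\xi_p)>0$. Let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$, let $\xi_{n,p}=\inf\{x:F_n(x)\ge p\}$, and put

$$\Delta_{n,p}=\xi_{n,p}-\xi_p,\qquad R_{n,p}=\Delta_{n,p}-\frac{p-F_n(\xi_p)}{f(\xi_p)},\qquad \lambda_n=\Big(\frac{\log\log n}{n}\Big)^{1/2}.$$

The study of the remainder $R_{n,p}$ goes back to Bahadur [1]. For independent observations Kiefer [12, 13] found its exact orders,

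$$R_{n,p}=O_{\rm a.s.}(\lambda_n^{3/2})\tag{3}$$

and

$$\sup_{p_0\le p\le p_1}|R_{n,p}|=O_{\rm a.s.}[n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}].\tag{4}$$

Hesse [7] obtained a slower rate for linear processes. Under (2) and $\mathbb E|\varepsilon_0|^\alpha<\infty$, Wu [18] proved (3) when $\sum_{i\ge n}|a_i|^{\min(\alpha/q,1)}=O(\log^{-1/q}n)$ for some $q>2$. Under the weaker condition

$$\sum_i|a_i|^{\min(\alpha/2,1)}<\infty\tag{5}$$

his bound loses a power of $\log n$, and so does his uniform bound. Kulik [14] reached (4) assuming finite variance, a bounded $f_\varepsilon''$, and a decay condition that means $\kappa>5/2$ when $a_i=i^{-\kappa}$. For long-range dependent (LRD) processes, Wu [18] refined the work of Ho and Hsing [8] to a second-order representation, assuming four moments.

This paper asks how far the hypotheses of [18] can be weakened. In the short-range dependent (SRD) case the answer is

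$$\mathbb E[\rho(\varepsilon_0)^2]<\infty,\qquad\text{where }\ \rho(u)=\sum_{i=0}^\infty\min(1,|a_iu|).\tag{6}$$

One may think of $\rho(u)$ as the number of observations disturbed by an innovation of size $u$. We prove that (6) implies both (3) and (4). If the coefficients are eventually of one sign and (6) fails, then (3) fails almost surely at every regular level. Neither statement assumes a moment of $\varepsilon_0$ or any regular variation. Thus (6) plays the part that finite variance plays in the law of the iterated logarithm and in Strassen's converse [15].

The converse does not rest on a limit theorem. We perturb the innovations twice, at a small cost in likelihood. The first perturbation moves the sample quantile away from $\xi_p$. The second carries a few observations across $\xi_p$, which changes $F_n(\xi_p)$ but hardly moves the sample quantile.

We use the following notation. Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$, $\mathcal P_jZ=\mathbb E(Z|\mathcal F_j)-\mathbb E(Z|\mathcal F_{j-1})$, $Y_t=X_t-\varepsilon_t$ and $A_n=\sum_{i=0}^n|a_i|$. Set $a_i=0$ for $i<0$. The $\mathcal L^q$ norm is $\|\cdot\|_q$, and $c,C$ are positive constants that may change between occurrences. The coefficients are *eventually of one sign* if $a_i\ge0$ for all large $i$, or $a_i\le0$ for all large $i$.

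Sections 2 and 3 state the results for SRD and LRD processes. The three theorems are proved in Sections 4, 5 and 6.

**2. SRD processes.** We begin with sufficiency, for which the signs of the coefficients do not matter.

THEOREM 1. *Assume (2) and (6).*

(i) *If $p$ is regular, then (3) holds and $\sqrt n\,\Delta_{n,p}\Rightarrow N(0,\sigma_p^2)$ for some $0\le\sigma_p<\infty$.*

(ii) *If $0<p_0\le p_1<1$ and $\inf_{p_0\le p\le p_1}f(\xi_p)>0$, then $\sup_{p_0\le p\le p_1}|\Delta_{n,p}|=O_{\rm a.s.}(\lambda_n)$ and (4) holds.*

For the converse, say that the level $p$ is *unstable* if $\sqrt n\,\Delta_{n,p}$ is not tight and

$$\limsup_{n\to\infty}\frac{|R_{n,p}|}{\lambda_n^{3/2}}=\limsup_{n\to\infty}\frac{|\Delta_{n,p}|}{\lambda_n}=\infty\qquad\text{almost surely}.$$

Let $\nu(u)=\#\{i\ge0:|a_iu|>1\}$.

THEOREM 2. *Assume (2).*

(a) *If the coefficients are eventually of one sign and (6) fails, then every regular level is unstable.*

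(b) *If $\sum_i|a_i|<\infty$ and $\mathbb E[\nu(c\varepsilon_0)^2]=\infty$ for every $c>0$, then some regular level is unstable.*

(c) *If all $a_i\ge0$, then $\limsup_n|R_{n,p}|/\lambda_n^{3/2}>0$ almost surely for each regular $p$.*

Theorems 1 and 2(a) combine into a characterization.

COROLLARY 1. *Assume (2). Let the coefficients be eventually of one sign and let $p$ be regular. Then each of the following is equivalent to (6): the bound (3); the bound $\Delta_{n,p}=O_{\rm a.s.}(\lambda_n)$; tightness of $\sqrt n\,\Delta_{n,p}$.*

For the usual families of coefficients no restriction on signs is needed.

COROLLARY 2. *Assume (2).*

(i) *If $|a_i|\asymp i^{-\kappa}$ with $\kappa>1$, then (3) holds at all regular levels if and only if $\mathbb E|\varepsilon_0|^{2/\kappa}<\infty$.*

(ii) *If $a_i=\phi^i$ with $0<|\phi|<1$, then (3) holds at all regular levels if and only if $\mathbb E\log^2(1+|\varepsilon_0|)<\infty$.*

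(iii) *Let $0<\alpha<2$ and $\sum_i|a_i|^{\min(\alpha,1)}<\infty$, so that (1) exists whenever $\varepsilon_0\in\mathcal L^\alpha$. Then (3) holds at all regular levels, for every $\varepsilon_0\in\mathcal L^\alpha$ satisfying (2), if and only if the decreasing rearrangement of $(|a_i|)$ is $O(i^{-2/\alpha})$.*

PROOF. As $|u|\to\infty$, both $\rho(u)$ and $\nu(u)$ have order $|u|^{1/\kappa}$ in (i) and order $\log|u|$ in (ii). Apply Theorems 1 and 2(b).

In (iii) the stated decay gives $\rho(u)\le C(1+|u|^{\alpha/2})$, and hence (6). If that decay fails, then $\nu(u)^2/u^\alpha$ is unbounded on $[1,\infty)$. Choose increasing $u_k\ge1$ with $\nu(u_k)^2\ge2^k(ku_k)^\alpha$. Let $W$ equal $ku_k$ with probability $2^{-k}(ku_k)^{-\alpha}$, $k\ge1$, and $0$ otherwise. Let $\varepsilon_0$ be $W$ plus an independent standard normal variable. Then (2) holds, $\varepsilon_0\in\mathcal L^\alpha$, and

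$$\mathbb E[\nu(c\varepsilon_0)^2]\ge\tfrac12\sum_{k\ge1/c}2^{-k}(ku_k)^{-\alpha}\nu(u_k)^2=\infty .$$

So Theorem 2(b) applies. □

REMARK 1. By (iii), for $\alpha<2$ the space $\ell^{\alpha/2}$ in (5) can be enlarged to weak $\ell^{\alpha/2}$ and no further. When the variance is finite, (6) is the same as $\sum_i|a_i|<\infty$. Theorem 1 therefore lowers Kulik's $\kappa>5/2$ to $\kappa>1$. It also removes the loss noted in Remark 6 of [18], and it needs no second derivative of $f_\varepsilon$.

REMARK 2. Condition (5) implies

$$\sum_i\|\min(1,|a_i\varepsilon_0|)\|_2<\infty,\tag{7}$$

which implies (6) by Minkowski's inequality. Under (7) one could use Cuny's law of the iterated logarithm under Hannan's condition [3] in place of our Proposition 1. But (7) is not necessary. If $a_i=i^{-2}$ and $\mathbb P(|\varepsilon_0|>x)\sim1/(x\log^2x)$, then the terms of (7) have order $1/(i\log i)$, while (6) holds.

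REMARK 3. For regularly varying coefficients and tails, limit laws of sums $\sum_tK(X_t)$ are known. They are normal when $\alpha\kappa>2$ (Hsing [10]) and stable when $1<\alpha\kappa<2$ (Surgailis [16], Honda [9]), where $\alpha$ is the tail index. Xiong, Xu and Yu [19] treat $\alpha\kappa=2$. They obtain the normalization $\sqrt n$ under a condition of type (7), and a larger normalization under a divergence condition that corresponds to the failure of (6). These results are the closest precedents for the tightness assertion of Corollary 1. They do not concern the Bahadur remainder.

REMARK 4. We do not claim that (6) is necessary for every sign pattern, nor do we prove a converse for (4).

**3. LRD processes.** Now let $a_i=i^{-\beta}L(i)$ for $i\ge1$, where $1/2<\beta<1$ and $L$ is positive and slowly varying. Suppose that $\mathbb E\varepsilon_0=0$ and $\mathbb E\varepsilon_0^2<\infty$. With $\bar X_n$ the sample mean, define

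$$R^*_{n,p}=R_{n,p}-\frac{\bar X_n^2}{2}\frac{f'(\xi_p)}{f(\xi_p)},\qquad \omega_0=\max\Big(-\frac\beta2-\frac14,\ \frac32-3\beta\Big).$$

Theorem 3 of [18] bounds $R^*_{n,p}$ by $n^{\omega_0}$ times a slowly varying function. It assumes $\mathbb E\varepsilon_0^4<\infty$ and more smoothness than (2). Csörgő and Kulik [2] give weighted approximations on $(0,1)$, and their Remark 2.16 notes that the underlying reduction principle survives under $2+\delta$ moments with worse rates. To locate the exact threshold, put

$$\alpha=\sup\{s:\mathbb E|\varepsilon_0|^s<\infty\}\in[2,\infty],\qquad \omega_1=\frac1{\alpha\beta}-\beta-\frac12,$$

$$\alpha_*(\beta)=\min\Big\{\frac1{2\beta(1-\beta)},\ \frac4{\beta(2\beta+1)}\Big\}.$$

Then $\omega_1>\omega_0$ if and only if $\alpha<\alpha_*(\beta)$.

THEOREM 3. *In the setting of this section, assume (2) and $\inf_{p_0\le p\le p_1}f(\xi_p)>0$, where $0<p_0\le p_1<1$.*

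(i) *If $\alpha\ge\alpha_*(\beta)$, then $\sup_{p_0\le p\le p_1}|R^*_{n,p}|=O_{\rm a.s.}(n^{\omega_0+\eta})$ for every $\eta>0$.*

(ii) *If $\alpha<\alpha_*(\beta)$, then almost surely*

$$\limsup_{n\to\infty}\frac{\log\sup_{p_0\le p\le p_1}|R^*_{n,p}|}{\log n}=\omega_1>\omega_0 .$$

The case $p_0=p_1$ is allowed, so (ii) holds at each regular level. The function $\alpha_*$ is largest at $\beta=7/10$, where it equals $50/21$. Hence $50/21$ moments preserve the exponent $\omega_0$ for all $\beta$, and no smaller number does. Finite variance alone suffices exactly when $\beta\ge(\sqrt{17}-1)/4\approx0.781$.

The quantity $1/(\alpha\beta)$ reflects the effect of one large innovation. Surgailis [17] found this effect in limit laws for bounded functions of finite-variance moving averages.

**4. Proof of Theorem 1.** As in [18], write $F_n-F=M_n+N_n$, where

$$N_n(x)=\frac1n\sum_{t=1}^nF_\varepsilon(x-Y_t)-F(x).$$

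The new ingredient is a law of the iterated logarithm for $N_n$ under (6).

4.1. *The martingale part.* For a fixed $m\ge1$ let

$$M_{n,m}(x)=\frac1n\sum_{t=1}^n[\mathbf 1_{X_t\le x}-\mathbb P(X_t\le x|\mathcal F_{t-m})],$$

so that $M_n=M_{n,1}$. We use Freedman's inequality [5] in the following form. If a martingale starts at $0$, has increments bounded by $B$, and has total conditional variance at most $V$, then its maximal absolute value exceeds $x$ with probability at most $2\exp\{-x^2/(2V+2Bx)\}$.

LEMMA 1. *Assume (2) and let $I$ be a compact interval.*

(i) *We have $\sup_I|M_{n,m}|=O_{\rm a.s.}(\sqrt{\log n/n})$. If $b_n\ge n^{-1/2}$, then*

$$\sup_{x,y\in I,\ |x-y|\le b_n}|M_{n,m}(x)-M_{n,m}(y)|=O_{\rm a.s.}(\sqrt{b_n\log n/n}).$$

(ii) *We have $\sup_I|M_n|=O_{\rm a.s.}(\lambda_n)$. For fixed $x$ and $C$,*

$$\sup_{|u|\le C\lambda_n}|M_n(x+u)-M_n(x)|=O_{\rm a.s.}(\lambda_n^{3/2}).$$

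PROOF. (i) Split the indices by their residues modulo $m$. Then $nM_{n,m}(x)$ and $n[M_{n,m}(x)-M_{n,m}(y)]$ are each sums of $m$ martingales with increments bounded by $1$. Their conditional variances are at most $n$ and $c_0n|x-y|$, respectively. Apply Freedman's inequality and the Borel–Cantelli lemma on a grid of mesh $1/n$ in $I$. Since $F_n$ is monotone and its compensator is $c_0$-Lipschitz, passing from the grid to $I$ costs $O(1/n)$.

(ii) Lemma 6 of [18] assumes only that $f_\varepsilon$ is bounded. It gives $\sup_{|u|\le b_n}|M_n(x+u)-M_n(x)|=O_{\rm a.s.}(b_n^{1/2}\lambda_n)$ for any bounded positive $b_n$ such that $\log^3n=o(nb_n)$ and $b_j\asymp b_{2n}$ uniformly for $n\le j\le2n$. Take $b_n=C\lambda_n$ for the second claim. For the first, take $b_n$ constant, and note that Freedman's inequality along $n=2^k$ gives $M_n(x)=O_{\rm a.s.}(\lambda_n)$ at a single point. □

4.2. *The differentiable part.*

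PROPOSITION 1. *Assume (6). Let $K$ map $\mathbb R$ into a separable Hilbert space with norm $|\cdot|$, and suppose that $|K(y)-K(y')|\le\min(1,|y-y'|)$. Then*

$$\Big|\sum_{t=1}^n[K(Y_t)-\mathbb EK(Y_t)]\Big|=O_{\rm a.s.}(n\lambda_n).$$

PROOF. Let $v=\mathbb E\rho(\varepsilon_0)^2$ and $\rho_{n,j}(u)=\sum_{t=1}^n\min(1,|a_{t-j}u|)$. Since $\rho_{n,j}\le\rho$ and $\sum_j\rho_{n,j}=n\rho$,

$$\sum_j\mathbb E\rho_{n,j}(\varepsilon_0)^2\le nv.\tag{8}$$

For $0<B\le\infty$ set $\varepsilon_j^B=\varepsilon_j\mathbf 1_{\rho(\varepsilon_j)\le B}$ and $Y_t^B=\sum_{i\ge1}a_i\varepsilon^B_{t-i}$. The series converges absolutely because $\mathbb E\rho(\varepsilon_0)<\infty$. Let $S_k^B=\sum_{t=1}^k[K(Y_t^B)-\mathbb EK(Y_t^B)]$. For $B\le B'$, subadditivity of $\min(1,|\cdot|)$ gives

$$\max_{k\le n}|S_k^{B'}-S_k^B|\le W_n(B,B')+\mathbb EW_n(B,B'),\tag{9}$$

where

$$W_n(B,B')=\sum_j\rho_{n,j}(\varepsilon_j)\mathbf 1_{B<\rho(\varepsilon_j)\le B'},\qquad \mathbb EW_n(B,B')\le n\mathbb E[\rho(\varepsilon_0)\mathbf 1_{\rho(\varepsilon_0)>B}]\le\frac{nv}B.$$

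Let $B<\infty$, and let $Z$ be any one of $|S_n^B|$, $\max_{k\le n}|S_k^B|$ and $W_n(B_0,B)$ with $B_0\le B$. Replacing $\varepsilon_j$ by $0$ changes $Z$ by at most $\rho_{n,j}(\varepsilon_j^B)$. Therefore

$$|\mathcal P_jZ|\le\rho_{n,j}(\varepsilon_j^B)+\mathbb E\rho_{n,j}(\varepsilon_j^B)\le2B.$$

By (8), the conditional variances of the $\mathcal P_jZ$ add up to at most $4nv$. As $Z-\mathbb EZ=\sum_{j\le n}\mathcal P_jZ$, Freedman's inequality yields

$$\mathbb P(|Z-\mathbb EZ|>x)\le2\exp\{-x^2/(8nv+4Bx)\}.\tag{10}$$

In particular $\|Z-\mathbb EZ\|_4\le C\sqrt n$ when $B\le\sqrt n$. The vectors $\mathcal P_jS_n^B$ obey the same bound as $\mathcal P_jZ$ and are orthogonal, so $\mathbb E|S_n^B|^2\le4nv$.

Next let $\mu_n=\|\max_{k\le n}|S_k^{\sqrt n}|\|_4$. The preceding bounds show that $|S_n^{\sqrt n}|$ and $W_{2n}(\sqrt n,\sqrt{2n})$ have $\mathcal L^4$ norms $O(\sqrt n)$. To bound $\mu_{2n}$, lower the truncation level from $\sqrt{2n}$ to $\sqrt n$ by (9), and then use

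$$\max_{k\le2n}|S_k|\le|S_n|+\max\Big\{\max_{k\le n}|S_k|,\ \max_{k\le n}|S_{n+k}-S_n|\Big\}.$$

By stationarity, $\mu_{2n}\le2^{1/4}\mu_n+C\sqrt n$. Hence $\mu_n=O(\sqrt n)$ along the powers of $2$.

Finally take $n=2^l$, $l\ge4$, and $B_l=1/\lambda_n\le\sqrt n$. This is the truncation level used for independent sums by de Acosta [4]. By (9), $\mathbb E\max_{k\le n}|S_k^{B_l}|\le\mu_n+2vn\lambda_n$. So for a large $C$, (10) gives

$$\mathbb P\Big(\max_{k\le n}|S_k^{B_l}|>Cn\lambda_n\Big)\le2(\log n)^{-2},$$

which is summable in $l$. Since $B_l$ grows geometrically,

$$\sum_l\frac{\mathbb EW_{2^l}(B_l,\infty)}{2^l\lambda_{2^l}}\le\mathbb E\Big[\rho(\varepsilon_0)\sum_lB_l\mathbf 1_{B_l<\rho(\varepsilon_0)}\Big]\le Cv .$$

The proposition follows from (9) with $B'=\infty$ and the Borel–Cantelli lemma. □

4.3. *Conclusion of the proof.* Let $I$ be a compact interval with $[\xi_{p_0},\xi_{p_1}]$ in its interior, where $p_0=p_1=p$ in part (i). Fix $x_0\in I$. By (2), Proposition 1 applies to a multiple of the map $y\mapsto(F_\varepsilon(x_0-y),f_\varepsilon(\cdot-y))\in\mathbb R\oplus L^2(I)$. Thus $|N_n(x_0)|+\|N_n'\|_{L^2(I)}=O_{\rm a.s.}(\lambda_n)$, and the Cauchy–Schwarz inequality gives

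$$\sup_I|N_n|+\sup_{x\ne y\in I}\frac{|N_n(x)-N_n(y)|}{|x-y|^{1/2}}=O_{\rm a.s.}(\lambda_n).\tag{11}$$

With Lemma 1(ii), this gives $\sup_I|F_n-F|=O_{\rm a.s.}(\lambda_n)$, and hence $\sup_p|\Delta_{n,p}|=O_{\rm a.s.}(\lambda_n)$. Almost surely there are no ties, so $|F_n(\xi_{n,p})-p|\le1/n$ and

$$f(\xi_p)R_{n,p}=(M_n+N_n)(\xi_p)-(M_n+N_n)(\xi_{n,p})+O(\Delta_{n,p}^2+n^{-1}).$$

By (11), $N_n$ contributes $O_{\rm a.s.}(\lambda_n^{3/2})$ uniformly in $p$. Applying Lemma 1 with window $C\lambda_n$, for each positive integer $C$, gives (3) and (4).

It remains to prove the central limit theorem. Put $g_t=\mathbf 1_{X_t\le\xi_p}-p$. For $i\ge1$ we have $\mathcal P_0g_i=\mathcal P_0F_\varepsilon(\xi_p-Y_i)$, so

$$|\mathcal P_0g_i|\le c_0[\min(1,|a_i\varepsilon_0|)+\mathbb E\min(1,|a_i\varepsilon_0|)].$$

Hence $U=\sum_{i\ge0}|\mathcal P_0g_i|\in\mathcal L^2$. The variables $d_j=\sum_{t\ge j}\mathcal P_jg_t$ are stationary ergodic martingale differences in $\mathcal L^2$. By orthogonality and dominated convergence,

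$$\Big\|\sum_{t=1}^n(g_t-d_t)\Big\|_2^2=\sum_{j=1}^n\Big\|\sum_{t>n}\mathcal P_jg_t\Big\|_2^2+\sum_{j\le0}\Big\|\sum_{t=1}^n\mathcal P_jg_t\Big\|_2^2\le2\sum_i\min(i,n)\,\mathbb E[U|\mathcal P_0g_i|]=o(n).$$

The martingale central limit theorem [6] and (3) complete the proof. □

**5. Proof of Theorem 2.** In this section $p$ is regular, $\xi=\xi_p$ and $n$ is even.

5.1. *Some useful results.* Apply the three-series theorem to the symmetrization of (1). By Fubini's theorem, $\sum_i\mathbb E\min\{1,a_i^2(\varepsilon_0-u)^2\}<\infty$ for some $u$. Consequently

$$\sum_ia_i^2<\infty,\qquad\sum_i\mathbb E\min(1,a_i^2\varepsilon_0^2)<\infty.\tag{12}$$

Call a sequence $\lambda=\lambda(n)$, defined for infinitely many even $n$, *admissible* if $\lambda\ge n^{-1/2}$ and $\lambda A_n\to0$. By (12), $\lambda=n^{-1/2}$ is admissible. By (12) and Hardy's inequality, $\sum_k2^{-k}A_{2^k}^2<\infty$. Let $\mathcal K=\{k\ge4:2^{-k}A_{2^k}^2\le k^{-1/2}\}$. Then $\sum_{k\notin\mathcal K}k^{-1/2}<\infty$, so

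$$\sum_{k\in\mathcal K}k^{-1/2}=\infty,\quad\text{and }\lambda_n\text{ is admissible along }n=2^k,\ k\in\mathcal K.\tag{13}$$

A random sequence $e=(e_t)_{t\le n}$ is a *$\lambda$-perturbation* of $\varepsilon=(\varepsilon_t)_{t\le n}$ if $e_t=\varepsilon_t$ for $t\le n/2$ and, for $n/2<t\le n$, the law of $e_t$ given $(e_s)_{s<t}$ has a density $q_t$ with $\int q_t^2/f_\varepsilon\le1+\lambda^2$. By Jensen's inequality, it is enough to check this bound given a larger $\sigma$-field.

LEMMA 2. *If $e$ is a $\lambda$-perturbation, then for every measurable set $E$ of sequences,*

$$\mathbb P(\varepsilon\in E|\mathcal F_{n/2})\ge\exp(-n\lambda^2/2)\,\mathbb P(e\in E|\mathcal F_{n/2})^2 .$$

PROOF. Given $\mathcal F_{n/2}$, the likelihood ratio is $\prod_{t>n/2}q_t/f_\varepsilon$. Integrating backward from $t=n$ shows that its second moment under the original law is at most $(1+\lambda^2)^{n/2}$. Apply the Cauchy–Schwarz inequality. □

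We also need a standard counting bound. Let events $E_t$ be adapted to a filtration $(\mathcal G_t)$, and put $S=\sum_{t=1}^n\mathbf 1_{E_t}$ and $\Pi=\sum_{t=1}^n\mathbb P(E_t|\mathcal G_{t-1})$. Both $\exp(S-2\Pi)$ and $\exp(\Pi/2-S)$ are supermartingales in $n$, so

$$\mathbb P(S>2\Pi+y)\le e^{-y},\qquad\mathbb P(S<\Pi/2-y)\le e^{-y}.\tag{14}$$

Below, $\mathcal G_t$ is generated by all innovations and auxiliary random variables with index at most $t$.

5.2. *The global perturbation.* A *test function* is a bounded measurable $h$ with compact support, $\mathbb Eh(\varepsilon_0)=0$ and $\mathbb Eh(\varepsilon_0)^2=1$. Fix such an $h=h^+-h^-$ and an admissible $\lambda$.

Independently for $n/2<j\le n$, with probability $\lambda h^-(\varepsilon_j)/2$, replace $\varepsilon_j$ by a fresh draw from the density proportional to $h^+f_\varepsilon$. Call the resulting sequence $\varepsilon^h$, and mark all quantities computed from it by a superscript $h$. For $n/2<j\le n$, the variable $\varepsilon_j^h$ has density $(1+\lambda h/2)f_\varepsilon$, which lies between $f_\varepsilon/2$ and $2f_\varepsilon$ for large $n$. So $\varepsilon^h$ is a $\lambda$-perturbation. The differences $\eta_j=\varepsilon_j^h-\varepsilon_j$ are bounded, and $\mathbb P(\eta_j\ne0|\varepsilon_j)\le C\lambda$.

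For $z>0$, say that *$\xi$ has response $z$* if there is a test function $h$ such that, for every admissible $\lambda$,

$$\mathbb P\big(|F_n^h(\xi)-F_n(\xi)|>34c_0z\lambda\big)\to1.\tag{15}$$

LEMMA 3. *In case (a) of Theorem 2, every regular quantile has every response $z>0$. In case (b), some regular quantile has every response $z>0$. In case (c), every regular quantile has some response $z>0$.*

PROOF. Let $F_n^{[m]}$ be the empirical distribution function of the variables $X_t^{[m]}=X_t+\sum_{i=0}^ma_i\eta_{t-i}$. The difference $X_t^h-X_t^{[m]}$ is $\mathcal G_{t-1}$-measurable, and $X_t^{[m]}$ has conditional density at most $2c_0$ given $\mathcal G_{t-1}$. Hence, with $C$ independent of $m$ and $x$,

$$\mathbb E|F_n^h(x)-F_n^{[m]}(x)|\le C\lambda\sum_{m<i\le n}|a_i|.\tag{16}$$

We claim that for fixed $m$, in probability,

$$\frac{F_n^{[m]}(\xi)-F_n(\xi)}{\lambda}\to\frac{\Gamma_m}4,\qquad\Gamma_m=\sum_{i=0}^m\mathbb E[h(\varepsilon_0)\mathbf 1_{X_i\le\xi}].\tag{17}$$

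Let $V_j=\sum_{i=0}^m(\mathbf 1_{X_{j+i}+a_i\eta_j\le\xi}-\mathbf 1_{X_{j+i}\le\xi})$. The expected number of $t\le n$ for which two of $\eta_{t-m},\ldots,\eta_t$ are nonzero is $O(n\lambda^2)$. Therefore

$$n[F_n^{[m]}(\xi)-F_n(\xi)]=\sum_{n/2<j\le n}V_j+O_{\mathbb P}(1+n\lambda^2).$$

Given all the original innovations, the $V_j$ are independent with variances $O(\lambda)$. Their conditional means are $\lambda U_j$, where $(U_j)$ is a bounded stationary ergodic sequence that does not depend on $n$. The density of $\varepsilon_j^h$ shows that $\mathbb EV_j=\lambda\Gamma_m/2$. Since $n\lambda\to\infty$ and $\lambda\to0$, the ergodic theorem gives (17).

Let $G_i$ be the distribution function of $X_i-a_i\varepsilon_0$. The $i$th term of $\Gamma_m$ equals $\mathbb E\{h(\varepsilon_0)[G_i(\xi-a_i\varepsilon_0)-G_i(\xi)]\}$. For $i\ge1$ the density $G_i'$ is bounded by $c_0$ and $c_0$-Lipschitz. As $F(x)=\mathbb EG_i(x-a_i\varepsilon_0)$,

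$$\max\{\sup|G_i-F|,\ \sup|G_i'-f|\}\le c_0\pi_i,\qquad\pi_i:=\mathbb E\min(1,|a_i\varepsilon_0|)\to0.\tag{18}$$

*Nonsummable coefficients.* Suppose that $\sum_i|a_i|=\infty$ and $sa_i\ge0$ for large $i$, where $s=\pm1$. Let $h$ be a positive multiple of $(u-u_R)\mathbf 1_{|u|\le R}$, where $R$ is large and $u_R=\mathbb E(\varepsilon_0\mid|\varepsilon_0|\le R)$. Then all $\eta_j\ge0$, so $s(F_n^h-F_n^{[m]})\le0$ for large $m$. By (18), the $i$th term of $\Gamma_m$ is $-a_i\{f(\xi)\mathbb E[\varepsilon_0h(\varepsilon_0)]+o(1)\}$ as $i\to\infty$, and the expectation here is positive. Thus $s\Gamma_m\to-\infty$, and (17) gives (15) for every $z$.

*Summable coefficients.* Now the series

$$\Phi_x(u)=\sum_{i\ge0}[G_i(x-a_iu)-G_i(x)]$$

converges uniformly on bounded sets of $u$. Series of this kind also drive the stable limits in [9, 16]. By (16) and (17),

$$[F_n^h(\xi)-F_n(\xi)]/\lambda\to\tfrac14\mathbb E[h(\varepsilon_0)\Phi_\xi(\varepsilon_0)]\qquad\text{in probability}.$$

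Take $h$ to be the restriction of $\Phi_\xi$ to $[-R,R]$, centered there and normalized. As $R\to\infty$, $\mathbb E[h(\varepsilon_0)\Phi_\xi(\varepsilon_0)]$ tends to the standard deviation of $\Phi_\xi(\varepsilon_0)$, finite or infinite. So $\xi$ has some response if $\Phi_\xi(\varepsilon_0)$ is nondegenerate, and every response if $\Phi_\xi(\varepsilon_0)\notin\mathcal L^2$. We check the three cases.

(a) By (18) and $f(\xi)>0$, we have $|G_i(\xi-y)-G_i(\xi)|\ge c\min(1,|y|)$ for all $y$ and all large $i$. For each $u$, the terms of $\Phi_\xi(u)$ beyond a fixed index have a common sign. Hence $|\Phi_\xi|\ge c\rho-C$, and $\Phi_\xi(\varepsilon_0)\notin\mathcal L^2$.

(b) Fix $0<\ell<\sup f/(2c_0)$, and let $[x_1,x_2]$ have maximal probability under $F$ among intervals of length $\ell$. Then $f\ge\sup f-2c_0\ell>0$ on $[x_1,x_2]$, so both endpoints are regular quantiles. The function

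$$\psi(y)=F(x_2)-F(x_1)-F(x_2-y)+F(x_1-y)$$

is nonnegative and has a positive limit as $|y|\to\infty$. Hence $\sum_i\psi(a_iu)\ge c\,\nu(cu)$ for some $c>0$. By (18),

$$\Big|\Phi_{x_1}(u)-\Phi_{x_2}(u)-\sum_i\psi(a_iu)\Big|\le C+C\sum_i\pi_i\min(1,|a_iu|).$$

At $u=\varepsilon_0$ the right side is in $\mathcal L^2$, by (12) and the Cauchy–Schwarz inequality. So one of $\Phi_{x_1}(\varepsilon_0)$ and $\Phi_{x_2}(\varepsilon_0)$ is not in $\mathcal L^2$.

(c) Every term of $\Phi_\xi$ is nonincreasing. Since $f(\xi)=\mathbb Ef_\varepsilon(\xi-Y_0)>0$, there is a point $u_0$ with $f_\varepsilon(u_0)>0$ and $\xi-u_0$ in the support of $Y_0$. The term $i=0$ then gives $\Phi_\xi(u)>\Phi_\xi(u')$ whenever $u<u_0<u'$. So $\Phi_\xi(\varepsilon_0)$ is nondegenerate. □

LEMMA 4. *If (15) holds, then $\mathbb P(\max\{|\Delta_{n,p}|,|\Delta^h_{n,p}|\}>2z\lambda)\to1$.*

PROOF. Use (14) with $y=\log n$. With probability tending to one, each of the two samples has at most $17c_0zn\lambda$ points in $[\xi-2z\lambda,\xi+2z\lambda]$. If both sample quantiles lie in this interval, then $F_n(\xi)$ and $F_n^h(\xi)$ are both within $17c_0z\lambda$ of $p$. This is incompatible with the event in (15). □

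5.3. *The local perturbation.* Let $e$ be either $\varepsilon$ or $\varepsilon^h$. In this subsection $X_t$, $Y_t$, $F_n$, $\xi_{n,p}$, $\Delta_{n,p}$ and $R_{n,p}$ are computed from $e$. Let $q$ be the density of $e_t$ for $t>n/2$, and set

$$\delta=z\lambda,\qquad\theta=\frac{\lambda}{\sqrt{8c_0\delta}},\qquad w(u)=\min\{f_\varepsilon(u),f_\varepsilon(u+\delta)\}.$$

Note that $\theta\to0$. For $n/2<t\le n$, use an independent uniform variable to set $\iota_t=1$ with probability

$$\theta\,\frac{w(e_t)}{q(e_t)}\,\mathbf 1_{\xi-\delta<X_t\le\xi},$$

and $\iota_t=0$ otherwise. This is an acceptance rule of Metropolis type. Put $\iota_t=0$ for $t\le n/2$, and let $\tilde e_t=e_t+\delta\iota_t$. Tildes mark quantities computed from $\tilde e$.

LEMMA 5. *For large $n$, $\tilde e$ is a $\lambda$-perturbation. With $c_z=\sqrt{z/(32c_0)}$,*

$$\Big(\frac{\tilde R_{n,p}-R_{n,p}}{\lambda^{3/2}}+c_z\Big)\mathbf 1_{|\Delta_{n,p}|>2\delta}\to0\qquad\text{in probability}.$$

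PROOF. Let $J_t=(\xi-\delta-Y_t,\xi-Y_t]$. Given $\mathcal G_{t-1}$, the density of $\tilde e_t$ for $t>n/2$ is

$$q_t(u)=q(u)-\theta w(u)\mathbf 1_{J_t}(u)+\theta w(u-\delta)\mathbf 1_{J_t}(u-\delta)\le3c_0 .$$

The last two terms have disjoint supports, and both $w(u)$ and $w(u-\delta)$ are at most $f_\varepsilon(u)$. Thus $\int(q_t-q)^2/f_\varepsilon\le2c_0\theta^2\delta=\lambda^2/4$. Also $\int(q-f_\varepsilon)^2/f_\varepsilon\le\lambda^2/4$. The triangle inequality gives $\int q_t^2/f_\varepsilon\le1+\lambda^2$, which is the first assertion.

Put $r=n\lambda^{3/2}\ge n^{1/4}$ and $\Lambda=\sum_t\iota_t$. For $t>n/2$,

$$\mathbb P(\iota_t=1|\mathcal G_{t-1})=\theta\delta[f_\varepsilon(\xi-Y_t)+O(\delta)],\qquad\theta\delta=2c_z\lambda^{3/2}.$$

The average of $f_\varepsilon(\xi-Y_t)$ over $n/2<t\le n$ tends to $f(\xi)$ in probability. For $e=\varepsilon$ this is the ergodic theorem, and passing to $\varepsilon^h$ changes each $Y_t$ by $O(\lambda A_n)$ in $\mathcal L^1$. Since $\Lambda$ minus its compensator has variance $O(r)$,

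$$\Lambda/r\to c_zf(\xi)\qquad\text{in probability}.\tag{19}$$

Write $\tilde X_t=\hat X_t+D_t$, where $\hat X_t=X_t+\delta\iota_t$ and $D_t=\delta\sum_{i\ge1}a_i\iota_{t-i}$. The empirical distribution function $\hat F_n$ of the $\hat X_t$ satisfies

$$\hat F_n(\xi)=F_n(\xi)-\Lambda/n,\qquad\hat F_n(x)=F_n(x)\quad\text{for }|x-\xi|\ge\delta.\tag{20}$$

The variable $D_t$ is $\mathcal G_{t-1}$-measurable, and $\sum_{t\le n}|D_t|\le\delta A_n\Lambda=o_{\mathbb P}(r)$. Let $J=\{x:|x-\xi|\le f(\xi)/(2c_0)\}$. Taking the maximum over a grid of mesh $1/n$ in $J$, we obtain

$$n\sup_J|\tilde F_n-\hat F_n|\le\max_x\#\{1\le t\le n:|\hat X_t-x|\le|D_t|+1/n\}=o_{\mathbb P}(r).\tag{21}$$

Indeed, each count has compensator at most $6c_0(1+\sum_t|D_t|)$, and (14) applies with $y=2\log n$.

We now show that the sample quantile hardly moves. Fix $\tau>0$ and divide $J$ into cells with lengths between $\tau r/(4n)$ and $\tau r/(3n)$. On $J$ we have $f_\varepsilon(x-Y_t)\ge f_\varepsilon(\xi-Y_t)-f(\xi)/2$. By the ergodic theorem, with probability tending to one, the number of $X_1,\ldots,X_{n/2}$ in each cell has compensator at least $\tau rf(\xi)/20$. By (14) with $y=2\log n$, with probability tending to one every open subinterval of $J$ of length $\tau r/n$ contains at least $c\tau r$ observations.

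Moreover $\xi_{n,p}\to\xi$ in probability. For $e=\varepsilon^h$ this follows from (16) with $m=0$, together with $\mathbb P(\eta_t\ne0)\le C\lambda$ and $\lambda A_n\to0$.

Let $x_\pm=\xi_{n,p}\pm\tau r/n$, and note that $r/n=o(\delta)$. On the event $|\Delta_{n,p}|>2\delta$, outside a set of vanishing probability, both $x_\pm$ lie in $J\setminus(\xi-\delta,\xi+\delta)$ and

$$nF_n(x_-)\le np-c\tau r,\qquad nF_n(x_+)\ge np+c\tau r .$$

Then (20) and (21) give $\tilde F_n(x_-)<p<\tilde F_n(x_+)$, so $|\tilde\xi_{n,p}-\xi_{n,p}|\le\tau\lambda^{3/2}$. On the other hand, (19)–(21) give

$$\tilde F_n(\xi)-F_n(\xi)=-[c_zf(\xi)+o_{\mathbb P}(1)]\lambda^{3/2}.$$

As $\tau$ is arbitrary, the lemma follows. □

5.4. *Conclusion of the proof.* Suppose that $\xi$ has response $z$. Take $n=2^k$ with $k\in\mathcal K$, and $\lambda=\lambda_n$. We have four $\lambda$-perturbations: $\varepsilon$, $\varepsilon^h$, and the local perturbation of each. By Lemmas 4 and 5, with probability tending to one at least one of the four lies in

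$$E_k=\{|R_{n,p}|\ge c_z\lambda_n^{3/2}/3\}.$$

Hence there are events $\Omega_k\in\mathcal F_{n/2}$ with $\mathbb P(\Omega_k)\to1$ on which one of the four lies in $E_k$ with conditional probability at least $1/8$. Since $\exp(n\lambda_n^2/2)\le\sqrt k$, Lemma 2 gives

$$\mathbb P(\varepsilon\in E_k|\mathcal F_{2^{k-1}})\ge\frac{\mathbf 1_{\Omega_k}}{64\sqrt k}.$$

By (13), the ratio of the partial sums over $\mathcal K$ of $k^{-1/2}\mathbf 1_{\Omega_k}$ and of $k^{-1/2}$ tends to $1$ in $\mathcal L^1$. So the conditional probabilities have an almost surely infinite sum. By Lévy's conditional Borel–Cantelli lemma [6], $E_k$ occurs infinitely often, and

$$\limsup_n|R_{n,p}|/\lambda_n^{3/2}\ge c_z/3\qquad\text{almost surely}.$$

The same argument with Lemma 4 alone gives $\limsup_n|\Delta_{n,p}|/\lambda_n\ge2z$ almost surely. Finally, Lemmas 2 and 4 with $\lambda=n^{-1/2}$ give

$$\limsup_n\mathbb P(\sqrt n\,|\Delta_{n,p}|>2z)\ge e^{-1/2}/4 .$$

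All three parts of Theorem 2 now follow from Lemma 3. □

**6. Proof of Theorem 3.** Write $T_n\lesssim n^a$ if $T_n=O_{\rm a.s.}(n^{a+\eta})$ for every $\eta>0$. Put

$$b=\tfrac12-\beta,\qquad\gamma=\max\{\tfrac12,\ 2-2\beta,\ 1/(\alpha\beta)\}.$$

Since $\alpha\ge2$ and $1/2<\beta<1$, we have $2b\le\gamma-1<b$.

6.1. *The upper bound.* The characteristic function of $\varepsilon_0$ at $t$ is bounded in modulus by $\frac12\int|f_\varepsilon(x+\pi/t)-f_\varepsilon(x)|\,dx$. Split this integral at $|x|=|t|^{1/3}$. By (2) and Chebyshev's inequality it is $O(|t|^{-2/3})$. Hence the distribution function $G$ of $\sum_{i=0}^7a_i\varepsilon_{-i}$ has five bounded derivatives, and so does $F$. Let $Z_t=\sum_{i\ge8}a_i\varepsilon_{t-i}$ and

$$H_n(x)=\sum_{t=1}^n[G(x-Z_t)-F(x)+f(x)X_t].$$

Then

$$F_n(x)=F(x)-f(x)\bar X_n+M_{n,8}(x)+H_n(x)/n.\tag{22}$$

LEMMA 6. *We have $\bar X_n\lesssim n^b$. For every compact interval $I$, $\sup_I(|H_n|+|H_n'|+|H_n''|)\lesssim n^\gamma$.*

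PROOF. Fix $0<\eta<1-\gamma$ and let $s=1/(\gamma+\eta)$. Then $1<s<\min(2,\alpha\beta)$, so there is $r\in(1/\beta,2]$ with $rs<\alpha$. Fix $x$ and $0\le l\le3$. Put $K(y)=G^{(l)}(x-y)$ and $\mu=\mathbb EK'(Z_0)=-F^{(l+1)}(x)$. Up to a term whose $\mathcal L^2$ norm is $O(\sqrt n)$,

$$H_n^{(l)}(x)=\sum_{t=1}^n\sum_{i\ge8}\mathcal P_{t-i}[K(Z_t)-\mu Z_t].$$

Let $K_i(y)=\mathbb EK(y+\sum_{8\le k<i}a_k\varepsilon_{-k})$ and $Z_{t,i}=\sum_{k>i}a_k\varepsilon_{t-k}$. Since $K'$ and $K''$ are bounded,

$$|K_i(y+u)-K_i(y)-uK_i'(y)|\le C\min(|u|,u^2)\le C|u|^r .$$

It follows that

$$\mathcal P_{t-i}[K(Z_t)-\mu Z_t]=a_i\varepsilon_{t-i}[K_i'(Z_{t,i})-\mu]+\zeta_{t,i},\qquad\|\zeta_{t,i}\|_s\le Ca_i^r .$$

Both terms on the right are $\mathcal F_{t-i}$-measurable and have mean zero given $\mathcal F_{t-i-1}$.

Burkholder's inequality [6] gives $\|\sum_{t=1}^n\zeta_{t,i}\|_s\le Cn^{1/s}a_i^r$, which is summable in $i$.

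For the first term, note that $\mu=\mathbb EK_i'(Z_{t,i-1})$. Its $\mathcal L^2$ norm is therefore at most $Ca_i(\sum_{k\ge i}a_k^2)^{1/2}\le Ci^{-d}$, where $d=3/2-\gamma-\eta\in(1/2,1)$. Group these terms by $j=t-i$. By orthogonality, their sum has squared $\mathcal L^2$ norm at most

$$C\sum_{j<n}\Big(\sum_{t=\max(1,j+1)}^n(t-j)^{-d}\Big)^2=O(n^{3-2d})=O(n^{2/s}).$$

Thus $\|H_n^{(l)}(x)\|_s\le Cn^{1/s}$, uniformly in $x$ and $l\le3$. Let $|H_n|_I$ denote the supremum in the lemma. It is at most $C\sum_{l\le3}\int_I|H_n^{(l)}|$, so its $\mathcal L^s$ norm is $O(n^{1/s})$. Decomposing into dyadic blocks and using stationarity, as in Lemma 4 of [18], we get

$$\Big\|\max_{n\le2^k}|H_n|_I\Big\|_s\le\sum_{j=0}^k2^{(k-j)/s}\big\||H_{2^j}|_I\big\|_s\le C(k+1)2^{k/s}.$$

The Borel–Cantelli lemma gives $|H_n|_I=O_{\rm a.s.}(n^{\gamma+2\eta})$. The same dyadic argument in $\mathcal L^2$, with $\|n\bar X_n\|_2=n^{1+b+o(1)}$, gives the bound on $\bar X_n$. □

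The following estimates are uniform in $p\in[p_0,p_1]$. By (22) and Lemmas 1(i) and 6, $\sup_I|F_n-F|\lesssim n^b$, so $\Delta_{n,p}\lesssim n^b$. Evaluating (22) at $\xi_{n,p}$ then gives

$$\Delta_{n,p}-\bar X_n\lesssim n^{\gamma-1}.\tag{23}$$

Subtract (22) at $\xi_p$ from (22) at $\xi_{n,p}$, and expand:

$$p-F_n(\xi_p)=f(\xi_p)\Delta_{n,p}+\tfrac12f'(\xi_p)[(\Delta_{n,p}-\bar X_n)^2-\bar X_n^2]+\Delta_{n,p}H_n'(\xi_p)/n+T_{n,p}.$$

By Lemmas 1(i) and 6, $T_{n,p}\lesssim n^{\max\{3b,\,(b-1)/2,\,2b+\gamma-1\}}$. Since $\omega_0=\max\{3b,(b-1)/2\}$ and $2b\le\gamma-1$, (23) yields

$$f(\xi_p)R^*_{n,p}+\bar X_nH_n'(\xi_p)/n\lesssim n^{\max(\omega_0,\,2\gamma-2)}.\tag{24}$$

The second term on the left is $\lesssim n^{b+\gamma-1}$, and

$$2\gamma-2<b+\gamma-1=\max(-\beta,3b,\omega_1)\le\max(\omega_0,\omega_1).$$

This proves (i) and the upper bound in (ii).

6.2. *The lower bound.* Let $\alpha<\alpha_*(\beta)$. Then $\gamma=1/(\alpha\beta)$, and $\omega_1=b+\gamma-1$ exceeds the exponent in (24). Fix $\xi=\xi_{p_0}$, $0<g<\gamma$ and $0<\eta<(1-\gamma)(1-\beta)$. Since $g$ may be arbitrarily close to $\gamma$ and $\eta$ to $0$, it suffices to show that, almost surely, infinitely many $n$ satisfy

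$$|H_n'(\xi)|\ge cn^g\qquad\text{and}\qquad|\bar X_n|\ge cn^{b-\eta}.\tag{25}$$

Choose $\chi\in(g\beta,1/\alpha)$ and $0<2\tau<\chi-g\beta$. Let $B_j=\{|\varepsilon_j|>j^\chi\}$ and $m=m_j=\lceil j^g\rceil$. As $\mathbb E|\varepsilon_0|^{1/\chi}=\infty$, we have $\sum_j\mathbb P(B_j)=\infty$.

Let $X_t^{(j)}$ and $Z_t^{(j)}$ be $X_t$ and $Z_t$ with $\varepsilon_j$ replaced by $0$. Let $\Omega_j$ be the event that

$$\sum_{t=j+1}^{j+m}(|X_t^{(j)}|+|Z_t^{(j)}|)\le mj^\tau\qquad\text{and}\qquad\Big|\sum_{t=1}^nX_t^{(j)}\Big|\ge n^{1+b-\eta}\ \text{ for both }n\in\{j,j+m\}.$$

Then $\mathbb P(\Omega_j)\to1$. This follows from Markov's inequality and the central limit theorem $\bar X_n/\|\bar X_n\|_2\Rightarrow N(0,1)$ ([11], Theorem 18.6.5), since deleting $\varepsilon_j$ changes these partial sums by only $O_{\mathbb P}(A_m)$.

The event $\Omega_j$ is independent of $B_j$, so $\mathbb E\sum_{j\le N}\mathbf 1_{B_j\setminus\Omega_j}=o(\sum_{j\le N}\mathbb P(B_j))$. The $B_j$ are independent, so $\sum_{j\le N}\mathbf 1_{B_j}/\sum_{j\le N}\mathbb P(B_j)\to1$ in probability. Hence, almost surely, $B_j\cap\Omega_j$ occurs infinitely often.

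Consider a large $j$ for which it occurs. Finite variance implies that $|\varepsilon_j|\le j^{1/2}$ eventually. So for $n\in\{j,j+m\}$, the contribution of $\varepsilon_j$ to $n\bar X_n$ is at most

$$j^{1/2}A_m=j^{1/2+g(1-\beta)+o(1)}=o(n^{1+b-\eta}).$$

The second inequality in (25) therefore holds at both values of $n$.

For $1\le i\le m$, the numbers $a_i\varepsilon_j$ have a common sign and modulus at least $j^{2\tau}$. Consequently $|\sum_{t=j+1}^{j+m}X_t|\ge m(j^{2\tau}-j^\tau)$, and $|Z_t|\ge j^{2\tau}/2$ for all but $8+2mj^{-\tau}$ of the indices $j<t\le j+m$. The Lipschitz density $G'$ vanishes at infinity, so

$$H_{j+m}'(\xi)-H_j'(\xi)=o(m)-mf(\xi)+f'(\xi)\sum_{t=j+1}^{j+m}X_t .$$

If $f'(\xi)\ne0$, the last term dominates. If $f'(\xi)=0$, the middle term does. In either case the modulus is at least $mf(\xi)/2$ for large $j$. So the first inequality in (25) holds at $n=j$ or at $n=j+m$. □
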